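\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The optimal assignment kernel can have all but three eigenvalues
negative, but none below minus one eighth of the trace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large and how numerous the negative eigenvalues of the optimal
assignment kernel can be. On tuples of length at most $n$, every eigenvalue of
a Gram matrix is at least $-\frac18(1-\frac1n)$ times its trace, and equality
occurs for every $n$. An indefinite Gram matrix has at least three positive
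eigenvalues, and this is the only restriction on its inertia, even for the
Gaussian base kernel on the plane.
\end{abstract}

\section{Introduction}

Let $k$ be a symmetric real function on $\Xcal\times\Xcal$. The \emph{Gram
matrix} of $x_1,\ldots,x_N\in\Xcal$ is the matrix with entries $k(x_i,x_j)$,
and $k$ is a \emph{positive definite kernel} if no Gram matrix has a negative
eigenvalue. Such kernels are exactly the inner products
$\ip{\phi(x),\phi(x')}$ of features in a Hilbert space \cite{Aronszajn}. When a
kernel method is used with another similarity, the Gram matrix is often
repaired first, by removing its negative eigenvalues or by shifting its
spectrum. The effect of the repair depends on the size and on the number of
these eigenvalues.

The \emph{optimal assignment kernel} of Fr\"ohlich et al.\ \cite{Frohlich}
scores two tuples by the best matching of their components. Vert \cite{Vert}
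showed that it need not be positive definite, using six pairs of vertices of a
square and a Gaussian base kernel. He warned that negative eigenvalues may
occur, and mentioned projection on the positive semidefinite matrices as a
remedy. In this note we ask \emph{how negative these eigenvalues can be, and
how many of them there can be}. We answer both questions exactly.

Later work has mostly looked for cases where the problem disappears. Kriege,
Giscard and Wilson \cite{Kriege} proved positive definiteness for base kernels
induced by a hierarchy, and Gardner et al.\ \cite{Gardner} gave sufficient
conditions for the related earth mover's distance. In the other direction,
Andoni, Naor and Neiman \cite{ANN} proved that the square root of any finite
metric embeds almost isometrically in the quadratic Wasserstein space over
$\RR^3$. Eigenvalues of matrices with positive semidefinite small principal
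submatrices are studied in \cite{Blekherman}, and signatures of squared
distance matrices in \cite{Kroshnin}. We have not found a determination of the
extreme spectrum or of the possible inertias of the optimal assignment kernel.

Our results concern the worst case, and a given data set may behave much
better. They do say what can be guaranteed without looking at the data. A
spectral shift by one eighth of the trace always suffices, and no smaller
fraction does. On the other hand, removing the negative eigenvalues may leave a
matrix of rank three, however many tuples there are.

\section{Main results}

Let $\Xcal'$ be a set and $k_1$ a positive definite kernel on $\Xcal'$ with
nonnegative values, called the \emph{base kernel}. The length of a tuple $x$ of
elements of $\Xcal'$ is written $|x|$.

\begin{defi}
The \emph{optimal assignment kernel} is the symmetric function on tuples given,
for $|x|\le|y|$, by
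$$
k_A(x,y)=\max_{\tau}\sum_{s=1}^{|x|}k_1(x_s,y_{\tau(s)})\,,
$$
where $\tau$ ranges over the injections of $\{1,\ldots,|x|\}$ into
$\{1,\ldots,|y|\}$. An \emph{assignment matrix} is a Gram matrix of $k_A$, for
some base kernel.
\end{defi}

The formula printed in \cite{Vert} has permutations of $\{1,\ldots,|x|\}$ in
place of injections. The two agree on tuples of equal length, as in all our
examples. A \emph{Gaussian} base kernel is $k_1(u,u')=\exp(-\gamma\|u-u'\|^2)$
on some $\RR^d$, where $\gamma>0$ is arbitrary and fixed.

\begin{thm}\label{thm:size}
Every assignment matrix $K$ of tuples of length at most $n$ satisfies
\begin{equation}\label{eq:main}
\lambda_{\min}(K)\ \ge\ -\frac18\Big(1-\frac1n\Big)\tr K\,.
\end{equation}
For every $n$, equality holds for some $4n$ tuples of length $n$ and a base
kernel with unit diagonal. Over Gaussian base kernels in all dimensions and
tuples of all lengths, the infimum of $\lambda_{\min}(K)/\tr K$ is $-1/8$.
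\end{thm}

\begin{thm}\label{thm:number}
Let $p\ge1$ and $q,z\ge0$. There is an assignment matrix with $p$ positive, $q$
negative and $z$ zero eigenvalues if and only if $q=0$ or $p\ge3$. All these
cases occur with the Gaussian base kernel on $\RR^2$. In particular, for every
$N\ge3$ the largest number of negative eigenvalues of an $N\times N$ assignment
matrix is $N-3$.
\end{thm}

The tuples that give $N-3$ negative eigenvalues grow longer with $N$. The third
theorem shows that this is unavoidable, but that pairs are enough to make
almost all eigenvalues negative.

\begin{thm}\label{thm:short}
Fix $n\ge2$, and let $\nu_n(N)$ be the smallest number of nonnegative
eigenvalues of an assignment matrix of $N$ tuples of length at most $n$. There
is $c_n>0$ such that, for all large $N$,
$$
c_n\sqrt{\frac{\log N}{\log\log N}}\ \le\ \nu_n(N)\ \le\ 11\lceil\sqrt N\rceil\,.
$$
\end{thm}

Some comments are in order before the proofs.

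\begin{rem}
The inequalities $0\le K_{ij}\le\sqrt{K_{ii}K_{jj}}$ alone give
$\lambda_{\min}(K)\ge-\frac12\tr K$. For $n=1$, inequality \eqref{eq:main} says
that $K$ is positive semidefinite. For $n=2$ the constant is $1/16$, whereas
the six pairs of \cite{Vert} have a single negative eigenvalue, about
$-0.014\tr K$ when $e^{-\gamma}=1/2$.
\end{rem}

\begin{rem}
By Theorem \ref{thm:number}, no three tuples can show that $k_A$ is indefinite.
We shall see that four pairs of points of the plane can. We shall also find
arbitrarily large families in which \emph{every} four tuples have an indefinite
Gram matrix.
\end{rem}

We now turn to the proofs. We write $J$ for the all-ones matrix, and $[\,\cdot\,]$
for the indicator of a statement. Let $\phi:\Xcal'\to\Hcal$ be a feature map of
$k_1$. Given tuples $x_1,\ldots,x_N$ of length at most $n$, let $X_i\in\Hcal^n$
list the features of the components of $x_i$, padded with zeros. The symmetric
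group $S_n$ acts on $\Hcal^n$ by permuting coordinates. Since $k_1\ge0$, a
partial matching can be completed to an injection without lowering its value.
Hence the assignment matrix is
\begin{equation}\label{eq:max}
K_{ij}=\max_{\sigma\in S_n}\ip{X_i,\sigma X_j}\,,\qquad K_{ii}=\|X_i\|^2\,.
\end{equation}
Maxima of this form are called max filters in \cite{Cahill}.

Theorem \ref{thm:size} follows from the next three lemmas. Inequality
\eqref{eq:lss} below is a conical form of the inequality of Lang--Schroeder
\cite{LS} and Sturm \cite{Sturm} for spaces of nonnegative curvature. We
include its short proof.

\begin{lem}\label{lem:bound}
Inequality \eqref{eq:main} holds.
\end{lem}

\begin{proof}
Write $X_i=M_i+Y_i$, where $M_i$ is the orthogonal projection of $X_i$ on the
vectors with $n$ equal coordinates. Then
\begin{equation}\label{eq:split}
K_{ij}=\ip{M_i,M_j}+R_{ij}\,,\qquad
R_{ij}=\max_{\sigma\in S_n}\ip{Y_i,\sigma Y_j}\,.
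\end{equation}
Because $k_1\ge0$, we have
$\|M_i\|^2=\frac1n\sum_{s,t}k_1(x_{i,s},x_{i,t})\ge K_{ii}/n$. Thus
$$
\sum_i\|Y_i\|^2\le\Big(1-\frac1n\Big)\tr K\,.
$$
The first term in \eqref{eq:split} is positive semidefinite. By the
Cauchy--Schwarz inequality it is therefore enough to show that, for all
$v\in\RR^N$,
\begin{equation}\label{eq:l1}
v^\top Rv\ge-\frac18\Big(\sum_i|v_i|\,\|Y_i\|\Big)^2.
\end{equation}

Let $w\in\RR^N$ have nonnegative entries, and fix $i$. Choose $\sigma_j$ with
$R_{ij}=\ip{Y_i,\sigma_jY_j}$, and put $Z=\sum_jw_j\sigma_jY_j$. Since
$\ip{\sigma_jY_j,\sigma_lY_l}\le R_{jl}$, we have $\|Z\|^2\le w^\top Rw$. Hence
$w^\top Rw\ge0$, and
\begin{equation}\label{eq:lss}
(Rw)_i=\ip{Y_i,Z}\le\|Y_i\|\sqrt{w^\top Rw}\,.
\end{equation}
Now let $u$ and $w$ be the positive and negative parts of $v$, so that $v=u-w$.
Put
$$
a=\sum_iu_i\|Y_i\|\,,\quad b=\sum_iw_i\|Y_i\|\,,\quad
\alpha=\sqrt{u^\top Ru}\,,\quad\beta=\sqrt{w^\top Rw}\,.
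$$
If $a+b=0$, both sides of \eqref{eq:l1} vanish. Otherwise \eqref{eq:lss} gives
$u^\top Rw\le b\alpha$ and $u^\top Rw\le a\beta$. Averaging with weights
$a/(a+b)$ and $b/(a+b)$, we get $u^\top Rw\le h(\alpha+\beta)$, where
$h=ab/(a+b)\le(a+b)/4$. Therefore
$$
v^\top Rv\ge\alpha^2+\beta^2-2h(\alpha+\beta)\ge-2h^2\ge-\frac{(a+b)^2}8\,,
$$
which is \eqref{eq:l1}.
\end{proof}

The extremal example is built on a square. Each corner is replaced by $n$
points, and the tuples are perfect matchings between neighbouring corners.

\begin{lem}\label{lem:equality}
For every $n$, there are a base kernel with unit diagonal and $4n$ tuples of
length $n$ for which \eqref{eq:main} is an equality.
\end{lem}

\begin{proof}
Take orthonormal vectors $e_0$ and $e_{c,s}$, for $c\in\ZZ_4$ and $s\in\ZZ_n$,
and put $f_{c,s}=e_{c,s}-\frac1n\sum_te_{c,t}$. On
$\Xcal'=\ZZ_4\times\ZZ_n\times\ZZ_n$, let $k_1$ be the inner product of the
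features
$$
\phi(c,s,t)=\frac{f_{c,s}+f_{c+1,t}}{\sqrt2}+\frac{e_0}{\sqrt n}\,.
$$
From $\ip{f_{c,s},f_{c',s'}}=[c=c']\,([s=s']-\frac1n)$ we obtain
$$
k_1\big((c,s,t),(c',s',t')\big)=
\begin{cases}
\frac12[s=s']+\frac12[t=t'] & \text{if } c'=c\,,\\[2pt]
\frac12[t=s']+\frac1{2n} & \text{if } c'=c+1\,,\\[2pt]
\frac1n & \text{if } c'=c+2\,.
\end{cases}
$$
So $k_1$ is nonnegative and has unit diagonal. For $c\in\ZZ_4$ and
$h\in\ZZ_n$, let $x_{c,h}$ list the $n$ elements $(c,s,s+h)$. We claim that
$$
k_A(x_{c,h},x_{c',h'})=
\begin{cases}
n & \text{if } c'=c,\ h'=h\,,\\
n/2 & \text{if } c'=c,\ h'\ne h\,,\\
(n+1)/2 & \text{if } c'=c\pm1\,,\\
1 & \text{if } c'=c+2\,.
\end{cases}
$$
In the second case $s=s'$ and $t=t'$ cannot hold together, so each term is at
most $1/2$, and matching $s'=s$ achieves this. For $c'=c+1$ each term is at
most $\frac12+\frac1{2n}$, and matching $s'=s+h$ achieves this. The case
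$c'=c-1$ follows by symmetry, and the other two cases are immediate.

The vector $v_{c,h}=(-1)^c$ is therefore an eigenvector, with eigenvalue
$$
n+(n-1)\frac n2-2n\cdot\frac{n+1}2+n=-\frac{n(n-1)}2\,.
$$
As $\tr K=4n^2$, this is $-\frac18(1-\frac1n)\tr K$.
\end{proof}

For Gaussian kernels we realize a graph metric by optimal matchings. This is a
variation on the universality theorem of \cite{ANN}. The construction is the
$\ZZ_2$-homology cover of a graph, used for Hilbert embeddings in \cite{AGS}.

\begin{lem}\label{lem:gauss}
For every $m\ge1$, some assignment matrix with a Gaussian base kernel has the
eigenvalue $-\frac18(1-\frac3m)\tr K$.
\end{lem}

\begin{proof}
Let $E$ be the edge set of the complete bipartite graph with $m+m$ vertices,
$d$ its graph distance, and $o$ one of its vertices. Identify each $S\subset E$
with its indicator vector in $\RR^E$, scaled so that the Gaussian kernel is
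$k_1(S,S')=2^{-|S\triangle S'|}$. For a vertex $i$, let $x_i$ list all the sets
$S$ whose vertices of odd degree are exactly those of $\{o\}\triangle\{i\}$.

If $S$ occurs in $x_i$ and $S'$ in $x_j$, the odd vertices of $S\triangle S'$
are those of $\{i\}\triangle\{j\}$. So $S\triangle S'$ contains a path from $i$
to $j$, and $|S\triangle S'|\ge d(i,j)$. If $P$ is a shortest such path in the
graph, then $S\mapsto S\triangle P$ is a bijection from $x_i$ to $x_j$ with
equality for every $S$. All the tuples thus have the same length $n$, and
$K_{ij}=n2^{-d(i,j)}$. The vector equal to $1$ on one side of the graph and to
$-1$ on the other has eigenvalue $n(1+\frac{m-1}4-\frac m2)=n(3-m)/4$, while
$\tr K=2mn$.
\end{proof}

Next we prove Theorem \ref{thm:number}, starting with the obstruction. The
statement on three tuples is the analogue of a known fact about root fidelities
of three quantum states \cite{Fannes}.

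\begin{lem}\label{lem:three}
Every assignment matrix of order at most three is positive semidefinite. Every
assignment matrix with a negative eigenvalue has at least three positive ones.
\end{lem}

\begin{proof}
By \eqref{eq:max}, the principal minors of orders one and two are nonnegative.
For order three we may assume that no $X_i$ vanishes, and rescale so that
$\|X_i\|=1$. Put $\theta_{ij}=\arccos K_{ij}\in[0,\pi/2]$. Permute $X_2$ and
$X_3$ so that they make angles $\theta_{12}$ and $\theta_{13}$ with $X_1$. The
angle between them is then at most $\theta_{12}+\theta_{13}$, and at least
$\theta_{23}$ by \eqref{eq:max}. By symmetry, the three angles satisfy all the
triangle inequalities. Their half sum $s$ is at most $3\pi/4$, so
$$
\det K=4\sin s\,\sin(s-\theta_{12})\sin(s-\theta_{13})\sin(s-\theta_{23})\ge0\,.
$$

Now let $K$ be of any order, with at most two positive eigenvalues. Choose a
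maximal, possibly empty, set $T$ of indices on which $K$ is strictly positive
definite. Then $|T|\le2$. Let $S$ be the Schur complement of this block. Its
diagonal is nonnegative by the first part, hence zero by maximality of $T$. If
$|T|=2$, then $S$ has no positive eigenvalue and has trace zero, so $S=0$. If
$|T|\le1$, the $2\times2$ principal submatrices of $S$ are positive
semidefinite by the first part, and again $S=0$. In both cases $K$ is positive
semidefinite.
\end{proof}

The remaining examples are made of small, well separated pairs of points. For a
matrix $U$, we write $|U|$ for the matrix of absolute values of its entries.

\begin{lem}\label{lem:small}
Let $U_1,\ldots,U_m$ be Euclidean Gram matrices of families of $N$ vectors in
$\RR^d$. Suppose that $\sum_e|U_e|$ is strictly negative definite on a subspace
$V\subset\RR^N$ of vectors with zero sum. Then there are $N$ tuples of length
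$2m$ in $\RR^d$ whose assignment matrix, for the Gaussian base kernel, is
strictly negative definite on $V$.
\end{lem}

\begin{proof}
Write $U_e(r,s)=\ip{u_{e,r},u_{e,s}}$, and fix distinct points
$t_1,\ldots,t_m\in\RR^d$. Let $x_r$ list the $2m$ points $t_e\pm\eta u_{e,r}$.
As $\eta\to0$, the value of an assignment tends to $2m$ if it only matches
points with the same index $e$, and to a smaller limit otherwise. For small
$\eta$, only assignments of the first kind can be optimal. For each $e$ there
are two choices, with total squared distances
$2\eta^2\|u_{e,r}\mp u_{e,s}\|^2$. Expanding the exponential gives
$$
K_{rs}=2m-\gamma\eta^2\sum_e\big(2\|u_{e,r}\|^2+2\|u_{e,s}\|^2-4|U_e(r,s)|\big)
+O(\eta^4)\,.
$$
For unit vectors $v\in V$ it follows that
$v^\top Kv=4\gamma\eta^2\sum_ev^\top|U_e|v+O(\eta^4)$, uniformly in $v$. This
is negative for small $\eta$.
\end{proof}

\begin{lem}\label{lem:circle}
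For every $N\ge4$, there are $N$ tuples of length $N(N-1)$ in $\RR^2$ whose
assignment matrix, for the Gaussian base kernel, has at least $N-3$ negative
eigenvalues.
\end{lem}

\begin{proof}
Take distinct points $p_1,\ldots,p_N$ on the unit circle, and let
$$
V=\Big\{v\in\RR^N:\ \sum_rv_r=0,\ \sum_rv_rp_r=0\Big\}\,.
$$
This space has dimension $N-3$. The affine function $\ell_i(p)=1-\ip{p_i,p}$
vanishes at $p_i$ and is positive at the other $p_r$. For each two-element set
$e=\{i,j\}$, define
$$
u_{e,r}=\big(\ell_i(p_r)-\delta,\ \ell_j(p_r)-\delta\big)\in\RR^2\,.
$$
Suppose that $\{r,s\}\ne e$, where $r=s$ is allowed. One of $i,j$ is then
outside $\{r,s\}$, so $\ip{u_{e,r},u_{e,s}}>0$ for $\delta=0$, and hence for
small $\delta>0$. On the other hand, for small $\delta>0$,
$$
\ip{u_{e,i},u_{e,j}}=-2\delta\,(\ell_i(p_j)-\delta)<0\,.
$$
Fix such a $\delta$, and rescale the vectors $u_{e,r}$ by a factor depending
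only on $e$, so that this last product is $-1/2$. Their Gram matrix then
satisfies $|U_e|=U_e+A_e$, where $A_e$ has entries $1$ at $(i,j)$ and $(j,i)$
and $0$ elsewhere. Summing over $e$, we get
$$
\sum_e|U_e|=\sum_eU_e+J-I\,.
$$
Since $u_{e,r}$ is an affine function of $p_r$, every $U_e$ vanishes on $V$,
and so does $J$. Hence $v^\top\sum_e|U_e|\,v=-\|v\|^2$ on $V$, and Lemma
\ref{lem:small} applies.
\end{proof}

Any four of the $p_r$ support a nonzero $v\in V$, so any four of these tuples
have an indefinite Gram matrix. Moreover, for $N=4$ the space $V$ is spanned by
one vector $v$, and $v_iv_j<0$ for some $e=\{i,j\}$. Then
$v^\top|U_e|v=2v_iv_j<0$, and Lemma \ref{lem:small} with $m=1$ gives the four
pairs announced above.

\begin{proof}[Proof of Theorem \ref{thm:number}]
The condition is necessary by Lemma \ref{lem:three}. Conversely, repeating a
tuple adds a zero eigenvalue and leaves $p$ and $q$ unchanged, so we may take
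$z=0$. If $q=0$, we use $p$ distinct tuples of length one, the Gaussian kernel
being strictly positive definite. If $q\ge1$, Lemmas \ref{lem:circle} and
\ref{lem:three} give $q+3$ tuples, of a common length $n$, with exactly three
positive and $q$ negative eigenvalues. Add $p-3$ tuples, each repeating one
point $n$ times, and move these points to infinity and away from each other.
The assignment matrix tends to the direct sum of the previous matrix and
$nI_{p-3}$. This limit is invertible, so the inertia is eventually $(p,q,0)$.
\end{proof}

The last two lemmas prove Theorem \ref{thm:short}.

\begin{lem}\label{lem:pairs}
For every $m$, there are $m^2$ pairs in $\RR^{9m}$ whose assignment matrix, for
the Gaussian base kernel, has at most $11m$ nonnegative eigenvalues.
\end{lem}

\begin{proof}
Index rows and columns by $r=(a,b)$ and $s=(a',b')$ in $\{1,\ldots,m\}^2$, and
put
\begin{align*}
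F(r,s)&=(a-a')^2(b-b')^2\,,\\
P(r,s)&=[a+b\equiv a'+b'\bmod m]\,(1+aa')^2(1+bb')^2\,.
\end{align*}
Let $W$ be the span of the $9m$ functions $f(a,b)=[a+b\equiv c\bmod m]\,a^ib^j$,
where $c\in\ZZ_m$ and $0\le i,j\le2$. The matrix $P$ is a combination of all
the matrices $ff^\top$ with positive coefficients, so it is positive
semidefinite with range $W$. Summing over $c$ shows that $W$ contains the
monomials $a^ib^j$, and hence the range of $F-\frac12J$. For large
$\lambda\ge1$, the matrix
$$
U=F-\tfrac12J+\lambda P
$$
is therefore positive semidefinite with range in $W$. In particular it is a
Gram matrix of vectors in $\RR^{9m}$.

If $r$ and $s$ agree in exactly one coordinate, then $F(r,s)=P(r,s)=0$ and
$U(r,s)=-\frac12$. If they agree in none, then $F(r,s)\ge1$, and if $r=s$, then
$P(r,s)\ge1$. In these two cases $U(r,s)>0$. Thus $|U|=U+A$, where
$A=(J-I)\otimes I+I\otimes(J-I)$ with $m\times m$ factors. On the arrays with
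zero row and column sums, which form a space of dimension $(m-1)^2$, we have
$A=-2I$. Let $V$ be the intersection of this space with $W^\perp$. Then
$\dim V\ge(m-1)^2-9m\ge m^2-11m$, and $v^\top|U|v=-2\|v\|^2$ on $V$. We
conclude by Lemma \ref{lem:small}.
\end{proof}

\begin{lem}\label{lem:ramsey}
Let $n,k\ge2$, and put $M=4kn^2$ and $L=2M\,n!$. Among any $N\ge L^{2ML}$
tuples of length at most $n$, some $k$ have a positive semidefinite assignment
matrix.
\end{lem}

\begin{proof}
For $\sigma\in S_n$, write $X_i=F_i^\sigma+Y_i^\sigma$, where $F_i^\sigma$ is
the orthogonal projection of $X_i$ on the vectors fixed by $\sigma$. Let
$y_i^\sigma=Y_i^\sigma/\|Y_i^\sigma\|$, or $0$ if $Y_i^\sigma=0$. For $i<j$,
choose $\sigma=\sigma_{ij}$ attaining the maximum in \eqref{eq:max}, and put
$$
\alpha_{ij}=\ip{y_i^\sigma,y_j^\sigma}\,,\qquad
\beta_{ij}=\ip{y_i^\sigma,\sigma y_j^\sigma}\,.
$$
By optimality, $\beta_{ij}\ge\ip{y_i^\sigma,\sigma^ty_j^\sigma}$ for all $t$.
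Taking $t=0$ gives $\beta_{ij}\ge\alpha_{ij}$. Averaging over a period of
$\sigma$ gives $\beta_{ij}\ge0$.

Divide $[-1,1]$ into $M$ intervals of length $2/M$. Colour the pair $i<j$ by
$\sigma_{ij}$, by the interval containing $\alpha_{ij}$, and by whether
$\beta_{ij}\le1/k$. There are at most $L$ colours, so by the standard bound in
Ramsey's theorem some $2M$ indices form a monochromatic set. We restrict to
this set and drop the superscript $\sigma$.

Suppose that $\beta_{ij}>1/k$ on this set, so that the $y_i$ are unit vectors.
Let $b$ be the mean of the first $M$ of them, and $b'$ the mean of the last
$M$. If the common interval starts at $\alpha$, then $\ip{b,b'}\ge\alpha$,
while $\|b\|^2$ and $\|b'\|^2$ are at most $\alpha+4/M$. Hence
$\|b-b'\|\le\eta$, where $\eta^2=8/M$. Averaging the inequalities for
$\beta_{ij}$ gives
$$
\ip{b,\sigma b'}\ge\ip{b,b'}\qquad\text{and}\qquad\ip{b,\sigma b'}>1/k\,.
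$$
The first of these implies
$$
\tfrac12\|b-\sigma b\|^2=\ip{b,(I-\sigma)b}\le\ip{b,(I-\sigma)(b-b')}
\le\eta\,\|b-\sigma b\|\,.
$$
The cycles of $\sigma$ have length at most $n$, and $b$ is orthogonal to the
fixed vectors. So $\|b-\sigma b\|\ge2\sin(\pi/n)\|b\|\ge4\|b\|/n$. It follows
that $\|b\|\le n\eta/2$ and $\|b'\|\le n\eta$. Therefore
$\ip{b,\sigma b'}\le n^2\eta^2/2=1/k$, a contradiction.

Thus $0\le\beta_{ij}\le1/k$ on the monochromatic set. Keep $k$ of its indices,
and put $\beta_{ji}=\beta_{ij}$ and $\beta_{ii}=1$. The matrix $(\beta_{ij})$
is diagonally dominant, hence positive semidefinite. So is the matrix
$K_{ij}=\ip{F_i,F_j}+\|Y_i\|\,\|Y_j\|\,\beta_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
By interlacing, a symmetric matrix has at least as many nonnegative eigenvalues
as any of its principal submatrices. The upper bound follows by keeping $N$ of
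the pairs of Lemma \ref{lem:pairs}, with $m=\lceil\sqrt N\rceil$. The lower
bound follows from Lemma \ref{lem:ramsey}, since
$\log L^{2ML}=O(k^2\log k)$ for fixed $n$.
\end{proof}

\begin{rem}
Theorem \ref{thm:size} gives the exact worst-case error, in operator norm, of
the projection on the positive semidefinite matrices. For $n=2$ the same
constant holds in Frobenius norm. Indeed, \eqref{eq:split} then reads
$R_{ij}=\|Y_i\|\|Y_j\|\,|t_{ij}|$, where $(t_{ij})$ is a Gram matrix of unit
vectors. Replacing $|t_{ij}|$ by $t_{ij}^2+\frac18$ yields a positive
semidefinite matrix and changes each entry by at most
$\frac18\|Y_i\|\|Y_j\|$. The Frobenius error is thus at most
$\frac1{16}\tr K$, and Lemma \ref{lem:equality} shows that this is attained. We
do not know the best Frobenius constant for $n\ge3$, nor the true order of
$\nu_n(N)$ between the two bounds of Theorem \ref{thm:short}.
\end{rem}

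\begin{thebibliography}{99}

\bibitem{ANN} A. Andoni, A. Naor and O. Neiman. Snowflake universality of
Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51:657--700, 2018.

\bibitem{Aronszajn} N. Aronszajn. Theory of reproducing kernels. \emph{Trans.
Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{AGS} G. Arzhantseva, E. Guentner and J. \v{S}pakula. Coarse
non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.}, 22, 2012.

\bibitem{Blekherman} G. Blekherman, S. S. Dey, K. Shu and S. Sun. Hyperbolic
relaxation of $k$-locally positive semidefinite matrices. arXiv:2012.04031.

\bibitem{Cahill} J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer.
Group-invariant max filtering. arXiv:2205.14039.

\bibitem{Fannes} M. Fannes, F. de Melo, W. Roga and K. \.{Z}yczkowski. Matrices
of fidelities for ensembles of quantum states and the Holevo quantity.
\emph{Quantum Inf. Comput.}, 12, 2012.

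\bibitem{Frohlich} H. Fr\"ohlich, J. K. Wegner, F. Sieker and A. Zell. Optimal
assignment kernels for attributed molecular graphs. In \emph{Proc. ICML}, 2005.

\bibitem{Gardner} A. Gardner, C. A. Duncan, J. Kanno and R. R. Selmic. On the
definiteness of earth mover's distance and its relation to set intersection.
arXiv:1510.02833.

\bibitem{Kriege} N. M. Kriege, P.-L. Giscard and R. C. Wilson. On valid optimal
assignment kernels and applications to graph classification. In \emph{Proc.
NIPS}, 2016.

\bibitem{Kroshnin} A. Kroshnin, T. Ma and E. Stepanov. On the signature of
squared distance matrices of metric measure spaces. arXiv:2508.07340.

\bibitem{LS} U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces
of bounded curvature. \emph{Geom. Funct. Anal.}, 7, 1997.

\bibitem{Sturm} K.-T. Sturm. Metric spaces of lower bounded curvature.
\emph{Expo. Math.}, 17, 1999.

\bibitem{Vert} J.-P. Vert. The optimal assignment kernel is not positive
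definite. arXiv:0801.4061, 2008.

\end{thebibliography}

\end{document}
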